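\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uh}{\widehat u_K}
\newcommand{\vs}{v^\star}

\title{A One-Identity Proof for Posterior-Averaged\\ Bellman Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow-based distributional critic can be trained on a likelihood-weighted
average of \(K\) Bellman directions. \citet{li2026} showed that this average
is an exact Rao--Blackwellization of the single-endpoint target, with the same
conditional mean and no larger conditional variance. Their proof passes through
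the anchor posterior, the tower property, and the law of total variance, and a
separate limit argument treats large pools. We obtain all of these conclusions
by completing one square. In expectation, the resulting identity says that the
squared risks of the two targets differ by a constant, which gives the whole
finite-pool theorem. Pointwise, it bounds the remainder of a four-term
geometric sum, which gives conditional variance \(\sigma^2/K+O(K^{-2})\). No
limit theorem or additional hypothesis is needed.
\end{abstract}

\section{Introduction}

Flow critics represent a return distribution by transporting Gaussian noise
along a learned velocity field. The field is fitted to directions that point
toward sampled Bellman endpoints. One endpoint gives an unbiased but noisy
direction. Posterior-Averaged Bellman Flow Matching (PA-BFM) draws \(K\)
endpoints, builds the bridge point from one of them, and averages all \(K\)
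directions with likelihood weights \citep{li2026}. Theorem~1 of that paper
identifies the average as a conditional expectation, proves that it is
unbiased, and compares its variance with the single-endpoint variance. An
accompanying expansion gives the \(K^{-1}\) rate.

The estimator has a longer history. \citet{xu2023} used it for score matching.
\citet[Proposition~2]{bertrand2025} proved unbiasedness and variance dominance
for flow matching with an empirical data law.
\citet[Theorems~3.1--3.3]{yang2026} treat general data laws and expand the
averaged variance under a uniform-integrability assumption. In Monte Carlo
theory, the same sampling scheme is the stationary form of iterated sampling
importance resampling \citep{tjelmeland2004,andrieu2010}. There,
\citet{cardoso2022} proved exact unbiasedness, as well as an \(O(K^{-1})\)
mean-squared error for bounded weights and integrands.

The shortest proof of the full theorem known to us is that of \citet{li2026}.
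It treats the three conclusions in turn and then deduces that pooling leaves
the regression minimizer unchanged. We start from the regression loss instead.
On a fixed pool, that loss is a quadratic in the prediction, and the pooled
target is its vertex. Every conclusion can be read from this quadratic.

The tools are classical. Comparing two losses up to a constant underlies
denoising score matching and conditional flow matching
\citep{vincent2011,lipman2023}. The conditional law of the pool appears in
\citet{cardoso2022}. Finite geometric expansions of ratios were used by
\citet{koop1972}. Our pointwise bound is a case of the Cauchy--Schwarz
(Sedrakyan) inequality, which \citet{laitinen2025} use to obtain uniform
integrability for iterated resampling. We combine these tools in two ways:
\begin{itemize}
\item \textbf{One identity for the finite-pool theorem.}
The conditional-expectation formula, unbiasedness, and variance dominance
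follow together by minimizing the two sides of one equation.
\item \textbf{The variance rate without limit theorems.}
The same identity replaces the leave-one-out comparison, the central limit
theorem, the delta method, and Slutsky's theorem. It also improves the
remainder from \(o(K^{-1})\) to \(O(K^{-2})\), which is the best possible order.
\end{itemize}

\section{Preliminaries}

This section fixes the sampling scheme and states the one external fact used in
the proofs.

\subsection{Bellman Endpoint Pools}

Fix a transition \(\tau\) and a flow time \(t\in[0,1)\). All statements are
conditional on both. Let \(\mu_\tau\) be the Bellman endpoint law, which may be
any probability law on \(\mathbb R\). Independently draw
\[
\mathbf Y=(Y_1,\ldots,Y_K)\sim\mu_\tau^{\otimes K},\qquad
I\sim\operatorname{Unif}\{1,\ldots,K\},\qquad
\epsilon\sim\mathcal N(0,1),
\]
and set \(X_t=(1-t)\epsilon+tY_I\). The endpoint \(Y_I\) is called the anchor.
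With \(p_0\) the standard Gaussian density, the bridge likelihood and its
normalizer are
\[
\ell_t(x\mid y)=\frac1{1-t}\,p_0\!\left(\frac{x-ty}{1-t}\right),
\qquad B(x)=\E[\ell_t(x\mid Y_1)].
\]
The likelihood is positive and bounded, so \(0<B(x)<\infty\) for every \(x\).

Now fix \(x\in\mathbb R\). A bar denotes an average over \(j=1,\ldots,K\).
The directions, weights, and pooled target are
\begin{equation}
u_j=\frac{Y_j-x}{1-t},\qquad
L_j=\frac{\ell_t(x\mid Y_j)}{B(x)},\qquad
w_j=\frac{L_j}{K\bar L},\qquad
\uh=\sum_{j=1}^Kw_ju_j.
\label{eq:target}
\end{equation}
The single-endpoint target is \(u_I\).

\subsection{Conditioning and Least Squares}

Write \(\E_x\), \(\Var_x\), and \(\Cov_x\) for moments given \(X_t=x\). The
triple \((I,\mathbf Y,X_t)\) has law
\(K^{-1}\ell_t(x\mid y_i)\,\mu_\tau^{\otimes K}(d\mathbf y)\,dx\), and \(X_t\)
has density \(B\). Dividing gives, for nonnegative or conditionally integrable
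\(F\),
\begin{equation}
\E_x[F(I,\mathbf Y)]
=\E\Bigl[\frac1K\sum_{j=1}^KL_j\,F(j,\mathbf Y)\Bigr].
\label{eq:cond}
\end{equation}
In particular, \(\E_x[u_I]=\E[L_1u_1]\) does not depend on \(K\). This number
is the population velocity \(\vs=v_\tau^\star(x,t)\).

We use the least-squares description of conditional expectation
\citep[Section~9.4]{williams1991}. If \(Z\) is square integrable, then
\(\E[Z\mid\mathcal G]\) is the almost surely unique minimizer of
\(\E[(Z-c)^2]\) over square-integrable \(\mathcal G\)-measurable \(c\). Over
constants \(c\), the minimizer is the mean of \(Z\) and the minimum is its
variance.

\section{Method}

\subsection{The Pool Risk and the Finite-Pool Theorem}

Consider the weighted loss of a prediction \(c\) on one fixed pool. It is a
quadratic in \(c\) with leading coefficient \(\bar L\) and linear coefficient
\(-2\bar L\uh\). Completing the square gives
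\begin{equation}
\boxed{\;
R(c):=\frac1K\sum_{j=1}^KL_j(u_j-c)^2=\bar L\,(\uh-c)^2+R(\uh).\;}
\label{eq:square}
\end{equation}
The factors \(L_j\) and \(\bar L\) are exactly those that
Eq.~\eqref{eq:cond} needs to turn the two squares into conditional risks. This
yields the main theorem of \citet{li2026}.

\begin{theorem}[Finite-pool Rao--Blackwellization]
\label{thm:main}
Suppose that \(\E_x[u_I^2]<\infty\). If \(K=1\), then \(\uh=u_I\). For all
\(K\ge1\),
\[
\uh=\E_x[u_I\mid\mathbf Y],\qquad
\E_x[\uh]=\vs,\qquad
\Var_x(\uh)\le\Var_x(u_I).
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The original statement also assumes
\(B(x)>0\), which always holds.

\subsection{Large-Pool Variance and Gradient Covariance}

Put \(\psi_j=L_j(u_j-\vs)\), so that \(\uh-\vs=\bar\psi/\bar L\). By
Theorem~\ref{thm:main} and Eq.~\eqref{eq:cond},
\begin{equation}
\Var_x(\uh)=\E[W],\qquad
W:=\bar L\,(\uh-\vs)^2=\frac{\bar\psi^2}{\bar L}.
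\label{eq:W}
\end{equation}
The usual difficulty with such a ratio is that its denominator can be small.
Here Eq.~\eqref{eq:square} gives \(W\le R(\vs)\), and \(R(\vs)\) has no random
denominator.

\begin{theorem}[Variance rate]
\label{thm:rate}
Under the hypothesis of Theorem~\ref{thm:main},
\[
\Var_x(\uh)=\frac{\sigma^2}{K}+O(K^{-2}),\qquad
\sigma^2=\E[\psi_1^2]
=\frac{\E[\ell_t(x\mid Y_1)^2(u_1-\vs)^2]}{B(x)^2}<\infty.
\]
The implied constant depends only on \((x,t,\mu_\tau)\).
\end{theorem}

Appendix~\ref{app:rate} gives the proof. The exact variance gap and the
gradient statements of \citet{li2026} follow as well. For a learned field with
value \(v_\theta\) and parameter gradient \(J\) at the bridge point, let
\(g_1=2J(v_\theta-u_I)\) and \(g_K=2J(v_\theta-\uh)\) be the single-endpoint
and pooled loss gradients.

\begin{corollary}[Variance gap and gradients]
\label{cor:gap}
Under the same hypothesis,
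\[
\Delta:=\Var_x(u_I)-\Var_x(\uh)
=\E_x\Bigl[\sum_{j=1}^Kw_j(u_j-\uh)^2\Bigr].
\]
Moreover, \(g_K=\E_x[g_1\mid\mathbf Y]\) and
\[
\Cov_x(g_K)=\Cov_x(g_1)-4\Delta JJ^\top
=\frac{4\sigma^2}{K}JJ^\top+O(K^{-2}).
\]
\end{corollary}

\section{Comparison and Sharpness}

\subsection{Proof Ingredients}

Table~\ref{tab:compare} lists what each argument uses. The earlier proof of
Theorem~\ref{thm:main} is already short, and both proofs rest on orthogonal
projection. The saving for that theorem is therefore modest: one calculation
replaces three successive deductions, and the anchor posterior is never
computed.

The saving for the rate is larger. \citet{li2026} infer the variance expansion
from convergence in distribution of \(\sqrt K(\uh-\vs)\). That step requires
uniform integrability of \(K(\uh-\vs)^2\), which is not verified there. Our
proof computes the variance directly and avoids the step.

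\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.21\textwidth}p{0.36\textwidth}p{0.33\textwidth}}
\toprule
Conclusion & \citet{li2026} & Use of Eq.~\eqref{eq:square} \\
\midrule
Conditional expectation
 & Bayes' rule for the anchor index
 & Minimizer over functions of \(\mathbf Y\) \\
Unbiasedness
 & Tower property and their Lemma~1
 & Minimizer over constants \\
Variance dominance
 & Conditional total variance
 & Minimum over constants \\
Variance rate
 & Anchor relabeling, leave-one-out ratio, bivariate central limit theorem,
   delta method, Slutsky's theorem
 & Pointwise bound at \(c=\vs\), a geometric sum, and moments of bounded
   i.i.d.\ averages \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. The first three entries of the last
column all refer to the expectation of Eq.~\eqref{eq:square}.}
\label{tab:compare}
\end{table}

Like the expansion it sharpens, Theorem~\ref{thm:rate} concerns a fixed bridge
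point. Averaging it over \((x,t,\tau)\), as in the optimization bounds of
\citet{li2026}, still requires an integrability assumption.

\subsection{A Two-Endpoint Example}

Let \(0<t<1\), and let \(\mu_\tau\) be uniform on two points with different
likelihoods at \(x\). Then \(L_j=1+\alpha\xi_j\) for some \(\alpha\in(0,1)\)
and independent uniform signs \(\xi_j\). The variable \(\psi_j\) is a nonzero
centered function of \(\xi_j\), so \(\bar\psi^2=\sigma^2\bar\xi^2\) with
\(\sigma>0\). Equation~\eqref{eq:W} and the symmetry of \(\bar\xi\) give
\[
\frac{\Var_x(\uh)}{\sigma^2}
=\E\Bigl[\frac{\bar\xi^2}{1+\alpha\bar\xi}\Bigr]
=\E\Bigl[\frac{\bar\xi^2}{1-\alpha^2\bar\xi^2}\Bigr]
\ge\E[\bar\xi^2]+\alpha^2\E[\bar\xi^4]
\ge\frac1K+\frac{\alpha^2}{K^2}.
\]
Hence the order of the remainder in Theorem~\ref{thm:rate} cannot be improved.

\section{Conclusion}

The PA-BFM target is the vertex of a weighted quadratic loss. The expectation
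of that loss gives the finite-pool Rao--Blackwell theorem, and its value at the
population velocity controls the variance expansion. Both results need only a
finite conditional second moment.

\appendix
\section{Theoretical Analysis}

\subsection{Finite-Pool Rao--Blackwellization}
\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(K=1\), then \(I=1\) and \(w_1=1\), so \(\uh=u_I\). For any \(K\) and any
measurable \(c=c(\mathbf Y)\), take expectations of the nonnegative terms in
Eq.~\eqref{eq:square}. By Eq.~\eqref{eq:cond},
\begin{equation}
\E_x[(u_I-c)^2]=\E_x[(\uh-c)^2]+\E[R(\uh)].
\label{eq:risk}
\end{equation}
The choice \(c=0\) shows that \(\E_x[\uh^2]\) and the constant
\(\E[R(\uh)]\ge0\) are finite. The two risks therefore have the same
minimizers. Over functions of \(\mathbf Y\), this says
\(\E_x[u_I\mid\mathbf Y]=\uh\). Over constants, it says \(\vs=\E_x[\uh]\), and
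the minimum values satisfy \(\Var_x(u_I)=\Var_x(\uh)+\E[R(\uh)]\).
\end{proof}

\subsection{Variance Rate and Gradient Covariance}
\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put \(\delta_j=1-L_j\). Under \(\E\), the pairs \((\psi_j,\delta_j)\) are
i.i.d.\ and centered, because \(\E[L_j]=1\) and \(\E[L_ju_j]=\vs\).
Equation~\eqref{eq:W} says that \((1-\bar\delta)W=\bar\psi^2\). Multiplying by
\(1+\bar\delta+\bar\delta^2+\bar\delta^3\) gives
\begin{equation}
W=\bar\psi^2+\bar\psi^2\bar\delta
+(1+\bar\delta)\,\bar\psi^2\bar\delta^2+W\bar\delta^4.
\label{eq:geometric}
\end{equation}
The first term has expectation \(\sigma^2/K\). If \(t=0\), then \(L_j=1\), so
the other terms vanish and \(\sigma^2=\Var_x(u_I)<\infty\).

If \(t>0\), then \(L_j\) is a Gaussian function of \(Y_j\) and \(u_j\) is
affine in \(Y_j\). Hence \(|\psi_j|\), \(|\delta_j|\), and \(L_j(u_j-\vs)^2\)
are bounded by a constant \(C=C(x,t,\mu_\tau)\). In particular
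\(\sigma^2<\infty\), and Eq.~\eqref{eq:square} gives
\(0\le W\le R(\vs)\le C\).

Expand each product of averages into monomials. A monomial in which some index
occurs exactly once has mean zero. This leaves \(K\) of the \(K^3\) monomials
in \(\bar\psi^2\bar\delta\), and at most \(3K^2\) of the \(K^4\) monomials in
each of \(\bar\psi^2\bar\delta^2\) and \(\bar\delta^4\). By
Eq.~\eqref{eq:geometric},
\[
\Bigl|\E[W]-\frac{\sigma^2}{K}\Bigr|
\le\bigl|\E[\bar\psi^2\bar\delta]\bigr|
+(1+C)\,\E[\bar\psi^2\bar\delta^2]+C\,\E[\bar\delta^4]
\le\frac{C^3+3C^4+6C^5}{K^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Appendix~\ref{app:finite} gives \(\Delta=\E[R(\uh)]\). Since
\(R(\uh)=\bar L\sum_jw_j(u_j-\uh)^2\), Eq.~\eqref{eq:cond} turns this into the
stated formula. The gradients \(g_1\) and \(g_K\) are the images of \(u_I\) and
\(\uh\) under the fixed affine map \(z\mapsto2J(v_\theta-z)\), so the remaining
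claims follow from Theorems~\ref{thm:main} and~\ref{thm:rate}.
\end{proof}

\end{document}
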